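\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Limits of on/off speed control in a slowly changing wind:
application to a low consumption vehicle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies how far the driving strategy of Chambrion and Millerioux can be improved
when the wind is not known in advance. The vehicle pays for each engine start and must meet
a deadline. The wind is constant on each of many long time slots. The loss of a strategy is
the energy it spends in excess of the optimum for the actual wind.

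For smooth nondegenerate dynamics, and to leading order in the wind amplitude, the smallest
worst-case loss is one third of the loss incurred by aiming at a constant average speed, as
that strategy does. An exact forecast extending over a fraction $\theta$ of the race lowers
this ratio to $(1-\sqrt\theta)^3(1+3\sqrt\theta)/3$. Without forecast, nothing can be gained
at this order if optimality in constant winds is kept, and we give the whole trade-off curve.

We also treat merely continuous dynamics with two weather conditions, not necessarily close,
each of which allows the required average speed. There, a strategy that reads its target
speeds from the two ends of a fixed list is asymptotically minimax among strategies without
forecast.
\end{abstract}
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In a low consumption race, a vehicle has to reach the finish before a deadline while spending
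as little energy as possible. The prototype studied by Chambrion and Millerioux \cite{CM} has
an engine that is either on or off, and every start costs a fixed amount of energy. For
constant race conditions, they justify an oscillation of the speed between two thresholds.
For varying conditions, their controller divides the remaining distance by the remaining
time and runs the best oscillation with this average speed. They discuss its robustness, but
do not estimate its distance from the optimum.

The question belongs to online optimization. The use of preview for coasting vehicles has
been evaluated numerically, see for instance \cite{Yan}. Convex energy costs with deadlines
are the subject of speed scaling \cite{YDS}, where one studies competitive ratios. The
minimax additive regret is known for one-way trading, in which the payoff is linear
\cite{WWLZ}. For strongly convex costs that couple only consecutive decisions, the regret
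decays exponentially with the length of the forecast \cite{LQL}. Recently, majorization has
been used to show that water-filling is minimax for a large class of objectives in online
fractional allocation \cite{BDK}.

These results do not settle our problem, for two reasons. The first is that the deadline
couples all the decisions, so that the best speed at the start depends on the wind at the
finish. The second is that a lower bound has to cover every on/off control, including those
that do not oscillate between two thresholds.

We consider a wind of amplitude at most $\varepsilon$ which is constant on each of $K$ time
slots of duration $\Delta$. Suppose that the dynamics is smooth and nondegenerate, and let
$\varepsilon\to0$, $\varepsilon^2\Delta\to\infty$ and $K\to\infty$. Aiming at a constant
average speed then wastes, in the worst case, an average power equivalent to
$\kappa\varepsilon^2$, with an explicit $\kappa>0$. In this unit, the possible improvements
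are as follows:
\begin{itemize}
\item the best strategy without forecast loses $1/3$, and needs only one running sum to
compute its target speed;
\item the best strategy that always sees a fraction $\theta$ of the race ahead loses
$(1-\sqrt\theta)^3(1+3\sqrt\theta)/3$;
\item without forecast, if a loss $r^2-\frac23r^3$ is tolerated in constant winds
($0\le r\le1$), the best worst-case loss is $\frac13+\frac23(1-r)^3$.
\end{itemize}
The case $r=0$ shows that the choice made in \cite{CM} is the best one compatible with
optimality in constant conditions. The lower bounds allow randomization and unlimited
computation. We also solve the problem without forecast for two conditions that need not be
close, in the limit of long slots and without smoothness. To our knowledge these results are
new, including those on the underlying discrete allocation problems.

The note is organized as follows. Section~\ref{S2} gives the model and estimates the cost of
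one slot. Section~\ref{S3} treats weak winds (Propositions~\ref{Pforecast} and
\ref{Ptrade}). Section~\ref{S4} treats low-regular dynamics with two conditions
(Proposition~\ref{Plist}). Section~\ref{S5} checks the assumptions on the prototype of
\cite{CM}.

\section{Dynamics with piecewise constant wind}\label{S2}

\subsection{Statement of the control problem}

The speed $x\in[0,\bar x]$ obeys
\[
\dot x=f_u(x,w),
\]
where $u\in\{0,1\}$ is the piecewise constant state of the engine and $w\in W$ is the wind.
The race has duration $T=K\Delta$ and length $L=VT$. The wind equals $w_j$ on the slot
$[(j-1)\Delta,j\Delta)$, and we write $\w=(w_1,\dots,w_K)$. The initial state (speed and
engine) is fixed.

A control is \emph{admissible} if $\int_0^Tx\dd t\ge L$. Its cost is
\[
C(u,\w)=\int_0^Tu\,h(x,w)\dd t+\alpha N(u),
\]
where $h$ is the power of the running engine, $N$ counts the starts and $\alpha>0$. Arriving
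early is allowed, since coasting after the finish is free. Let $C^\ast(\w)$ be the infimum
of the cost over admissible controls.

Let $0\le p\le K-1$. A \emph{strategy with forecast $p$} assigns an admissible control to
each $\w\in W^K$, in such a way that the control on the first $j$ slots depends only on the
$w_i$ with $i\le j+p$. Thus $p=0$ means that only the present and past winds are known. A
strategy $\mathcal S$ may also use a random seed independent of $\w$. Its expected cost is
denoted by $C(\mathcal S,\w)$, and its \emph{loss} is the average excess power
\[
R(\mathcal S,\w)=\frac{C(\mathcal S,\w)-C^\ast(\w)}{T}.
\]

\begin{problem}
Find $\inf_{\mathcal S}\sup_{\w}R(\mathcal S,\w)$ over the strategies with forecast $p$.
\end{problem}

\subsection{Physical assumptions}

\begin{assumption}\label{A1}
For every $w\in W$:
\begin{enumerate}
\item The engine consumes energy and helps the motion: $f_0$, $f_1$ and $h$ are continuous
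in $x$, with $h\ge0$ and $f_0<f_1$.
\item Each mode has a limit speed: there are $0\le V_\ast(w)<V<V^\ast(w)<\bar x$ such that
$f_1$ has the sign of $V^\ast-x$ and $f_0$ has the sign of $V_\ast-x$. When $V_\ast=0$ we
also allow $f_0(0,w)<0$ (solid friction), and a vehicle at rest with its engine off stays
at rest.
\end{enumerate}
\end{assumption}

These sign conditions give unique solutions in positive time, monotone while $u$ and $w$ are
constant. Put
\[
G=-\frac{hf_0}{f_1-f_0},\qquad \rho=\frac1{f_1}-\frac1{f_0},
\]
the latter on $(V_\ast,V^\ast)$. Since $G\rho=h/f_1$, one oscillation between two speeds
$V^a<V^b$ of this interval has duration, length and cost
\begin{equation}\label{cycle}
\int_{V^a}^{V^b}\rho\dd x,\qquad \int_{V^a}^{V^b}x\rho\dd x,\qquad
\alpha+\int_{V^a}^{V^b}G\rho\dd x .
\end{equation}
The next assumption says that the best oscillation in calm air is nondegenerate and that the
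deadline is binding. It is not used in Section~\ref{S4}.

\begin{assumption}\label{A2}
The functions $f_0,f_1,h$ are smooth in $(x,w)$ for $w$ near $0$. At $w=0$ there are
$V_\ast<V^a<V^b<V^\ast$ and $\lambda_0>0>\mu_0$ such that:
\begin{enumerate}
\item $\lambda_0x+\mu_0-G$ is positive on $(V^a,V^b)$, has simple zeros at $V^a$ and $V^b$,
and is negative elsewhere on $[0,\bar x]$;
\item $\int_{V^a}^{V^b}(\lambda_0x+\mu_0-G)\rho\dd x=\alpha$ and
$\int_{V^a}^{V^b}(x-V)\rho\dd x=0$.
\end{enumerate}
\end{assumption}

Item 1 holds for any chord of a smooth strictly convex $G$. The function $-G$ is the
function $F$ of \cite[Assumption 2.7]{CM}.

\subsection{Preliminaries}

Fix $w$ and let $H$ be a primitive in $x$ of $h/(f_1-f_0)$. Since
$f_u=f_0+u(f_1-f_0)$, we have, except when the vehicle stays at rest,
\begin{equation}\label{ident}
u\,h(x,w)=G(x,w)+\frac{\mathrm d}{\mathrm dt}H(x).
\end{equation}

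\begin{lemma}\label{Lslot}
Under Assumptions \ref{A1} and \ref{A2}, there is a smooth function $\mu(\lambda,w)$ near
$(\lambda_0,0)$ such that $v=-\partial_\lambda\mu$ satisfies $v(\lambda_0,0)=V$ and
$\partial_\lambda v>0$. Moreover, there are $C_0$ and $\Delta_0$ such that, for
$(\lambda,w)$ near $(\lambda_0,0)$, on a slot with wind $w$ and duration
$\Delta\ge\Delta_0$, and from any initial state:
\begin{enumerate}
\item every control that covers a distance $d$ costs at least $\lambda d+\mu\Delta-C_0$;
\item some control covers at least $v\Delta$ and costs at most $(\lambda v+\mu)\Delta+C_0$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} For $(\lambda,\mu,w)$ near $(\lambda_0,\mu_0,0)$, the function
$\lambda x+\mu-G$ keeps its sign pattern, and its zeros $V^a,V^b$ vary smoothly. Let
\[
\Phi(\lambda,\mu,w)=\int_{V^a}^{V^b}(\lambda x+\mu-G)\rho\dd x .
\]
Then $\partial_\mu\Phi=\int\rho>0$ and $\partial_\lambda\Phi=\int x\rho$. The equation
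$\Phi=\alpha$ defines $\mu(\lambda,w)<0$. By \eqref{cycle}, the oscillation between $V^a$
and $V^b$ has average speed $v$ and average power $\lambda v+\mu$.

Each zero $y\in\{V^a,V^b\}$ satisfies
$\partial_\lambda y=(y-v)/(\partial_xG(y)-\lambda)$. Differentiating
$\int_{V^a}^{V^b}(x-v)\rho\dd x=0$ therefore gives
\begin{equation}\label{curv}
\partial_\lambda v\int_{V^a}^{V^b}\rho\dd x=
\sum_{y\in\{V^a,V^b\}}\frac{(y-v)^2\rho(y)}{|\partial_xG(y)-\lambda|}>0 .
\end{equation}

By \eqref{ident}, and by $\mu<0$ when the vehicle is at rest,
\[
uh-\lambda x-\mu\ge\frac{\mathrm d}{\mathrm dt}H(x)-(\lambda x+\mu-G)_+ .
\]
A control with $N$ starts has at most $N+1$ arcs of each mode, and each arc crosses
$[V^a,V^b]$ at most once. The time integral of $(\lambda x+\mu-G)_+$ is thus at most
$(N+1)\Phi=(N+1)\alpha$. Adding the cost $\alpha N$ of the starts proves item 1.

For item 2, use the thresholds associated with $(\lambda',w)$, where
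$\lambda'=\lambda+M/\Delta$. Reach them in bounded time and oscillate until the slot ends.
Up to uniformly bounded errors, the distance and the cost are $v\Delta$ and
$(\lambda'v+\mu)\Delta$, evaluated at $(\lambda',w)$. By \eqref{curv}, a large fixed $M$
makes the distance at least $v(\lambda,w)\Delta$. It changes the cost by a bounded amount.
\done

\medskip
We set
\[
A=\partial_\lambda v(\lambda_0,0),\qquad B=\partial_wv(\lambda_0,0),\qquad
\kappa=\frac{B^2}{2A}.
\]
The number $B$ measures the response of the best average speed to the wind, for a fixed
price $\lambda$ of distance.

\section{Smooth dynamics in a weak wind}\label{S3}

\subsection{Main results}

In this section Assumptions \ref{A1} and \ref{A2} hold, $B\ne0$ and
$W=[-\varepsilon,\varepsilon]$. We take $\varepsilon$ small enough and $\Delta$ large
enough, and put
\[
\eta=\varepsilon^3+1/\Delta .
\]
These thresholds and the constants in $O(\cdot)$ depend only on the vehicle and on $V$. In
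particular they do not depend on $K$ or $p$.

The \emph{constant speed rule} $\mathcal S_0$ applies Lemma~\ref{Lslot}.2 with $v=V$ in
every slot. It is the strategy of \cite[Section 4.2]{CM} idealized at the scale of the
slots: as long as the targets are met, the remaining distance divided by the remaining time
stays equal to $V$.

\begin{proposition}\label{Pforecast}
The constant speed rule satisfies
\[
\sup_{\w}R(\mathcal S_0,\w)=\kappa\varepsilon^2\big(1+O(K^{-2})\big)+O(\eta).
\]
Let $\ell$ be the largest integer with $\ell(\ell-1)\le pK$, and let $n=K-\ell$. Over all
strategies with forecast $p$,
\[
\inf_{\mathcal S}\sup_{\w}R(\mathcal S,\w)=\kappa\varepsilon^2\gamma(K,p)+O(\eta),
\qquad
\gamma(K,p)=\frac{n^3-n}{3K^3}+\frac{n(\ell-p)^2}{\ell K^2}.
\]
\end{proposition}

In particular $\gamma(K,0)=(1-K^{-2})/3$. If $K\to\infty$ and $p/K\to\theta$, then
$\ell/K\to\sqrt\theta$ and
\[
\gamma(K,p)\longrightarrow\tfrac13(1-\sqrt\theta)^3(1+3\sqrt\theta).
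\]
For instance, a perfect forecast over a quarter of the race still leaves a loss of $5/48$.

The improvement has a price when the wind turns out to be constant. Let
$R_{\max}(\mathcal S)$ be the supremum of the loss over all $\w$, and
$R_{\rm c}(\mathcal S)$ its supremum over constant $\w$. Put
\[
\delta(r)=r^2-\tfrac23r^3,\qquad \omega(r)=\tfrac13+\tfrac23(1-r)^3,\qquad
\eta'=\eta+\varepsilon^2/K .
\]

\begin{proposition}\label{Ptrade}
Let $p=0$ and $0\le r\le1$. Some strategy satisfies
\[
R_{\rm c}\le\kappa\varepsilon^2\delta(r)+O(\eta'),\qquad
R_{\max}\le\kappa\varepsilon^2\omega(r)+O(\eta').
\]
Every strategy satisfies
\[
(1-r)R_{\rm c}+rR_{\max}\ge
\kappa\varepsilon^2\big[(1-r)\delta(r)+r\omega(r)\big]-O(\eta').
\]
\end{proposition}

\begin{remark}
Suppose that $\eta'=o(\varepsilon^2)$. For $r>0$, the bound
$R_{\rm c}\le(\delta(r)+o(1))\kappa\varepsilon^2$ forces
$R_{\max}\ge(\omega(r)-o(1))\kappa\varepsilon^2$. Letting $r$ decrease to $0$, we see that
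$R_{\rm c}=o(\varepsilon^2)$ forces $R_{\max}\ge(1-o(1))\kappa\varepsilon^2$, which is the
loss of $\mathcal S_0$.
\end{remark}

\subsection{Proof}

We reduce both statements to a quadratic game. In each case we then give a plan, together
with a law on the winds under which no strategy does better on average. The certificate is
the usual optimality condition of stochastic allocation: the marginal price is a martingale.

\subsubsection{Reduction to a quadratic game}

Write $\w=\varepsilon s$ with $s\in[-1,1]^K$, and let $\bar s$ be the mean of the $s_j$. A
\emph{plan} is a map $z:[-1,1]^K\to[-2,2]^K$ such that $z_j$ depends only on the $s_i$ with
$i\le j+p$, and $\sum_jz_j=\sum_js_j$. Its score is the empirical variance
\[
\mathcal V(z(s))=\frac1K\sum_jz_j(s)^2-\bar s^{\,2}.
\]

\begin{lemma}\label{Lgame}
Let $z$ be a plan.
\begin{enumerate}
\item Applying Lemma~\ref{Lslot}.2 in slot $j$ with target speed
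$V+B\varepsilon(s_j-z_j)$ gives a strategy with loss
$\kappa\varepsilon^2\mathcal V(z(s))+O(\eta)$.
\item Suppose that, under a finitely supported law on $s$, the sequence $(z_j)$ is a
martingale for $\mathcal F_j=\sigma(s_i:i\le j+p)$. Then every strategy with forecast $p$
satisfies
$\E R(\mathcal S,\varepsilon s)\ge\kappa\varepsilon^2\,\E\mathcal V(z(s))-O(\eta)$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} Put $P(w)=\lambda_0V+\mu(\lambda_0,w)$ and
$\lambda[\zeta]=\lambda_0-B\varepsilon\zeta/A$. For $|\zeta|\le3$ we have
$\lambda[\zeta]>0$. Integrating
\[
\partial_\lambda(\lambda V+\mu)=V-v=-A(\lambda-\lambda_0)-Bw+O(\varepsilon^2)
\]
gives
\begin{equation}\label{taylor}
\lambda[\zeta]V+\mu(\lambda[\zeta],w_j)
=P(w_j)+\kappa\varepsilon^2(2\zeta s_j-\zeta^2)+O(\varepsilon^3).
\end{equation}
Let $\bar P$ be the mean of the $P(w_j)$. Consider any control, with distance $d_j$ in slot
$j$. By Lemma~\ref{Lslot}.1 and \eqref{taylor}, for all $\zeta_j\in[-2,2]$,
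\begin{equation}\label{dual}
\frac{C(u,\w)}T\ge\bar P+\frac1T\sum_j\lambda[\zeta_j](d_j-V\Delta)
+\frac{\kappa\varepsilon^2}K\sum_j(2\zeta_js_j-\zeta_j^2)-O(\eta).
\end{equation}

The targets of item 1 have mean $V$, so the resulting control is admissible. The equation
$v(\lambda,w_j)=V+B\varepsilon(s_j-z_j)$ has a solution $\lambda=\lambda[\zeta]$ with
$\zeta=z_j+O(\varepsilon)$. By the two items of Lemma~\ref{Lslot}, slot $j$ costs
$(\lambda v+\mu)\Delta+O(1)$. Adding $\lambda(v-V)$ to \eqref{taylor}, we get
\[
\lambda v+\mu=P(w_j)+\lambda_0B\varepsilon(s_j-z_j)+\kappa\varepsilon^2z_j^2
+O(\varepsilon^3).
\]
The linear terms sum to zero. The average power over the race is therefore
$\bar P+\kappa\varepsilon^2K^{-1}\sum z_j^2+O(\eta)$.

When $s$ is known in advance, this construction can be used with $z_j=\bar s$. Inequality
\eqref{dual} with $\zeta_j=\bar s$ gives the matching lower bound. Hence
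\begin{equation}\label{offline}
C^\ast(\w)/T=\bar P+\kappa\varepsilon^2\bar s^{\,2}+O(\eta),
\end{equation}
and item 1 follows.

For item 2, take $\zeta_j=z_j$ in \eqref{dual} and average over the seed. Then $d_j$, $s_j$
and $z_j$ are $\mathcal F_j$-measurable. The martingale property gives
\begin{align*}
\E\sum_j\lambda[z_j](d_j-V\Delta)&=\E\Big(\lambda[z_K]\sum_j(d_j-V\Delta)\Big)\ge0,\\
\E\sum_jz_j(s_j-z_j)&=\E\Big(z_K\sum_j(s_j-z_j)\Big)=0 .
\end{align*}
Take the expectation of \eqref{dual} and subtract that of \eqref{offline}. \done

\subsubsection{An optimal plan with forecast}

The definition of $\ell$ implies
\begin{equation}\label{ell}
p+1\le\ell\le K,\qquad \ell(\ell-1)\le pK<\ell(\ell+1).
\end{equation}
Let $\tau_j=s_{j+p}$, for $1\le j\le K-p$, be the value discovered at the start of slot $j$.
We use the linear plan
\begin{equation}\label{plan}
z=\frac{s_1+\dots+s_p}K\,(1,\dots,1)+\sum_{j=1}^{K-p}\tau_j\psi^j .
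\end{equation}
The vector $\psi^j\in\mathbf R^K$ has the following entries, all the others being zero:
\begin{itemize}
\item for $j\le n$: $j/K$ in place $j$, and $1/K$ in every later place;
\item for $j=n+1$: $1-p/\ell$ in place $j$, and $p/(\ell(\ell-1))$ in each of the $\ell-1$
later places;
\item for $n+2\le j\le K-p$: $1-p/(\ell-1)$ in place $j$, and $1/(\ell-1)$ in each of the
last $p$ places.
\end{itemize}
If $\ell=1$, no entry with denominator $\ell-1$ occurs. Each $\psi^j$ is nonnegative, has
sum $1$ and vanishes before place $j$. Direct addition gives
\begin{equation}\label{block}
\psi^{n+1}+\dots+\psi^{K-p}=(1-p/\ell)\,(0,\dots,0,\underbrace{1,\dots,1}_{\ell}).
\end{equation}
Thus $|z_j|\le(p+2j-1)/K\le2$ for $j\le n$, and $|z_j|\le(p+n)/K+1\le2$ for $j>n$. So
\eqref{plan} is a plan.

\begin{lemma}\label{Lupper}
The score of \eqref{plan} is at most $\gamma(K,p)$. Equality holds if all the $\tau_j$ are
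$\pm1$ and $\tau_{n+1}=\dots=\tau_{K-p}$.
\end{lemma}

\textbf{Proof:} Adding a constant vector does not change a variance. Hence
\[
K\mathcal V=\sum_{i,j}\Gamma_{ij}\tau_i\tau_j,\qquad
\Gamma_{ij}=\langle\psi^i,\psi^j\rangle-1/K .
\]
If $i\le n$ and $j>i$, then $\psi^i$ equals $1/K$ on the support of $\psi^j$, so
$\Gamma_{ij}=0$. Also $\Gamma_{ii}=i(i-1)/K^2$ for $i\le n$. For distinct $i,j\ge n+2$, and
for $j\ge n+2$ respectively, \eqref{ell} gives
\[
\Gamma_{ij}=\frac p{(\ell-1)^2}-\frac1K\ge0,\qquad
\Gamma_{n+1,j}=\frac p{\ell(\ell-1)}-\frac1K\ge0 .
\]
The diagonal entries are nonnegative by the Cauchy--Schwarz inequality. Thus
$K\mathcal V\le\sum\Gamma_{ij}$, with equality in the stated case. By \eqref{block},
\[
\sum_{i,j}\Gamma_{ij}=\frac{n^3-n}{3K^2}+(\ell-p)^2\Big(\frac1\ell-\frac1K\Big)
=K\gamma(K,p).
\]
\done

\subsubsection{Completion of the proof of Proposition \ref{Pforecast}}

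The rule $\mathcal S_0$ corresponds to the plan $z=s$. The largest variance of a vector of
$[-1,1]^K$ lies between $1-K^{-2}$ and $1$. Lemma~\ref{Lgame}.1 therefore gives the first
assertion. Together with Lemma~\ref{Lupper}, it also gives the upper bound in the second.

For the lower bound we may assume $n\ge1$, since otherwise $\gamma=0$. Fix
$s_1=\dots=s_p=\tau_1=1$. We draw the other $\tau_j$ in $\{-1,1\}$, with
$\tau_{n+1}=\dots=\tau_{K-p}$. By \eqref{plan} and \eqref{block},
\[
z_{j+1}-z_j=
\begin{cases}
\big((j+1)\tau_{j+1}-(j-1)\tau_j\big)/K & \text{if } j<n,\\
(1-p/\ell)\tau_{n+1}-(n-1)\tau_n/K & \text{if } j=n,\\
0 & \text{if } j>n.
\end{cases}
\]
For $j<n$, let $\tau_{j+1}=-\tau_j$ with conditional probability $1/(j+1)$. This is the
coin-turning process of Engl\"ander and Volkov \cite{EV}, and it centers the increments of
the first line. By \eqref{ell} we have $0\le(n-1)/K\le1-p/\ell$. Hence some probability of
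reversal between $\tau_n$ and $\tau_{n+1}$ centers the increment of the second line.

Under this law $(z_j)$ is a martingale, and its score always equals $\gamma(K,p)$ by
Lemma~\ref{Lupper}. Lemma~\ref{Lgame}.2 concludes. \done

\subsubsection{Proof of Proposition \ref{Ptrade}}

For $1\le i\le K$, let $q^0_i=(K+1-2i)/K$ and let $q_i$ be its projection on $[-r,r]$. The
sequence $q$ is nonincreasing, $|q_i|<1$ and $q_{K+1-i}=-q_i$. Let $k_0$ be the number of
indices with $q_i^0>r$. For $s\in\{-1,1\}^K$, put
\[
z_j=s_j(1-q_i),\qquad\text{where } i=\#\{j'\le j:s_{j'}=s_j\}.
\]
The numbers $s_j-z_j$ are read from the left of the list $q$ when $s_j=1$, and from the
right when $s_j=-1$. They form a permutation of $q$, so their sum is zero.

Suppose that $k$ of the $s_j$ equal $1$. Since $\sum_{i\le k}q^0_i=k(K-k)/K$,
\[
K\mathcal V=K-4\sum_{i\le k}q_i+\sum_iq_i^2-\frac{(2k-K)^2}K
=\sum_iq_i^2+4\sum_{i\le k}(q^0_i-q_i).
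\]
The terms of the last sum are positive for $i\le k_0$, zero for $k_0<i\le K-k_0$, and
negative afterwards. So the score takes its maximal value $\omega_K$ whenever
$k_0\le k\le K-k_0$. For $k\in\{0,K\}$ it equals $\delta_K=K^{-1}\sum q_i^2$. Comparing the
sums with integrals gives
\[
\delta_K=\delta(r)+O(1/K),\qquad
\omega_K=\delta(r)+(1-r)^2+O(1/K)=\omega(r)+O(1/K).
\]

Extend $z$ to the cube by $z(s)=\E z(\sigma)$, where the $\sigma_j$ are independent signs
with means $s_j$. This is a plan. The empirical variance is a convex function, so the score
is at most $\omega_K$. If $s$ is constant, the score is the variance of
$s-z(s)=\E(\sigma-z(\sigma))$, which is at most $\delta_K$ for the same reason.
Lemma~\ref{Lgame}.1 gives the upper bounds.

For the lower bound, start with $s_1=1$. Given signs $s_1,\dots,s_j$, let $i$ be as above.
Keeping the sign gives $s_jz_{j+1}=1-q_{i+1}\ge s_jz_j$. Reversing it gives
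$s_jz_{j+1}<0<s_jz_j$. Hence exactly one probability of reversal makes $(z_j)$ a
martingale. This probability vanishes when $q_{i+1}=q_i$, in particular when $i<k_0$ or
$i>K-k_0$.

Consider a nonconstant sequence of positive probability. The sign abandoned at its last
reversal occurs between $k_0$ and $K-k_0$ times in all, so its score is $\omega_K$. Let
$\pi$ be the probability of the constant sequence. Stopping the martingale at the first
reversal gives
\[
1-q_1=\pi(1+q_1)-(1-\pi)(1-q_1),
\]
that is, $\pi=1-q_1$. By Lemma~\ref{Lgame}.2,
\[
(1-q_1)R_{\rm c}+q_1R_{\max}\ge
\kappa\varepsilon^2\big[(1-q_1)\delta_K+q_1\omega_K\big]-O(\eta).
\]
The result follows from $r-1/K\le q_1\le r$ and $R_{\rm c}\le R_{\max}$. \done

\subsection{Practical determination of the target speed}

Without forecast, the plan \eqref{plan} prescribes in slot $j$ the average speed
\begin{equation}\label{rule}
V+B\Big[\Big(1-\frac jK\Big)w_j-\frac{w_1+\dots+w_{j-1}}K\Big].
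\end{equation}
The response to the present wind is proportional to the remaining time, and it is repaid
evenly over the following slots. The engine is still driven by two thresholds. Only the
target average speed differs from that of $\mathcal S_0$.

\section{Low-regular dynamics with two conditions}\label{S4}

\subsection{Description of the strategy}

In this section only Assumption~\ref{A1} is required. We take $W=\{+,-\}$ and $p=0$, fix
$K$, and let $\Delta\to\infty$.

For a constant condition $w$, consider sequences of trajectories with arbitrary initial
states and with durations tending to infinity. Let $\mathcal A_w$ be the set of pairs
$(v,e)$ for which one such sequence has average speeds of lower limit at least $v$, and
average powers (starts included) of upper limit at most $e$. Put
\[
m_w(v)=\inf\{e:(v,e)\in\mathcal A_w\}.
\]
This is the least long-run power needed to keep an average speed of at least $v$. It is
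nonnegative and nondecreasing. It is lower semicontinuous, because $\mathcal A_w$ is closed
by a diagonal argument.

A \emph{list} is a vector $q\in\mathbf R^K$ with sum $KV$. The associated rule takes as its
target the leftmost unused entry when the condition is $+$, and the rightmost unused entry
when it is $-$. If $k$ slots have condition $+$, its nominal cost is $\Delta J_k(q)$, where
\[
J_k(q)=\sum_{i\le k}m_+(q_i)+\sum_{i>k}m_-(q_i).
\]
Let $J_k^\ast$ be the infimum of $J_k$ over all lists. Let $W_k$ be the set of sequences
$\w$ with $k$ signs $+$, and put $V^\sharp=\min(V^\ast(+),V^\ast(-))>V$.

\subsection{Main result}

\begin{proposition}\label{Plist}
Under Assumption \ref{A1}:
\begin{enumerate}
\item For every list $q$ with entries at most $V^\sharp$, there are strategies that follow
its rule, with targets modified by $o(1)$, and cost at most $\Delta J_k(q)+o(\Delta)$ on
$W_k$ for every $k$.
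\item For every sequence of strategies $\mathcal S_\Delta$ without forecast, there is one
such list for which, along a subsequence and for every $k$,
\[
\max_{\w\in W_k}C(\mathcal S_\Delta,\w)\ge\Delta J_k(q)-o(\Delta).
\]
\item The limiting minimax loss is the value of a convex program in $K$ variables:
\[
\lim_{\Delta\to\infty}\inf_{\mathcal S}\max_{\w}R(\mathcal S,\w)
=\frac1K\min_q\max_{0\le k\le K}\big(J_k(q)-J_k^\ast\big).
\]
\end{enumerate}
\end{proposition}

A general strategy may react differently to each of the $2^K$ weather histories. The
proposition says that, for the worst case, a table of $K$ target speeds and two pointers do
as well.

\subsection{Proof}

\subsubsection{Cost of a long slot}

\begin{lemma}\label{Llong}
The function $m_w$ is convex, and is finite exactly on $(-\infty,V^\ast(w)]$. For $v$ in
this interval, uniformly in the initial state, some control on a slot covers at least
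$v\Delta-o(\Delta)$ and costs at most $m_w(v)\Delta+o(\Delta)$.
\end{lemma}

\textbf{Proof:} Every trajectory lies below the solution with $u=1$ issued from $\bar x$,
which tends to $V^\ast$. Since the constant speed $V^\ast$ has finite power, this gives the
domain of $m_w$.

We claim that a trajectory $x$ of duration $D$ can be imitated from any other initial state,
with a loss $o(D)$ in distance and in energy, uniformly in $x$. If the new initial speed is
at least $x(0)$, coast until the two speeds meet and then copy the control. No distance is
lost, and the extra cost is at most $\alpha$.

Otherwise, keep the engine on until the speeds meet at a time $t_1$ (take $t_1=D$ if they
never do), and then copy the control. On $[0,t_1]$ both speeds lie between the solutions
with $u=1$ issued from $0$ and from $\bar x$, which tend to $V^\ast$. Both distances are
therefore $V^\ast t_1+o(D)$. By \eqref{ident}, both integrals of $uh$ are
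$G(V^\ast,w)t_1+o(D)$. At most one start is added, and the claim follows.

Repeatedly imitating one long, nearly optimal trajectory gives the required control.
Imitating two such trajectories in prescribed proportions of time gives convexity. \done

\subsubsection{Replacement of a decision tree by a list}

\begin{lemma}\label{Ltree}
Let real numbers $V_j(\w)$ depend only on $w_1,\dots,w_j$, and suppose that their sum $D$
does not depend on $\w$. Then there is $q\in\mathbf R^K$ with sum $D$ such that, for every
$k$,
\[
J_k(q)\le M_k:=\max_{\w\in W_k}\sum_jm_{w_j}(V_j(\w)).
\]
\end{lemma}

\textbf{Proof:} We argue by induction on $K$. For $K=1$ take $q=(D)$. For $K>1$, apply the
induction hypothesis after each value of $w_1$, to obtain $q^+,q^-\in\mathbf R^{K-1}$. The
vectors
\[
y^+=(V_1(+),q^+),\qquad y^-=(q^-,V_1(-))
\]
have sum $D$. They satisfy $J_k(y^+)\le M_k$ for $k\ge1$, and $J_k(y^-)\le M_k$ for
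$k\le K-1$.

We merge them by the classical taut string construction (see \cite{Vei}), and prove the
property that we need. Let $\mathcal T$ be the compact convex set of vectors $y$ whose
partial sums $Y_i$ lie between those of $y^+$ and $y^-$ for every $i$. Let $q$ minimize
$\sum y_i^2$ on $\mathcal T$, and call $Q_i$ its partial sums.

If $q_{i+1}>q_i$, then $Q_i$ is at its upper bound, since increasing it slightly would
reduce the sum of squares. Likewise, $Q_i$ is at its lower bound if $q_{i+1}<q_i$. Let $g$
be a finite convex function with right derivative $g'$. Let $y\in\mathcal T$ satisfy
$Y_i=Q_i$ at two indices $i_0<i_1$. Summation by parts gives
\begin{align}
\sum_{i_0<i\le i_1}\big(g(y_i)-g(q_i)\big)
&\ge\sum_{i_0<i\le i_1}g'(q_i)(y_i-q_i)\nonumber\\
&=\sum_{i_0<i<i_1}\big(g'(q_{i+1})-g'(q_i)\big)(Q_i-Y_i)\ge0.\label{taut}
\end{align}
The resulting inequality $\sum g(q_i)\le\sum g(y_i)$ extends to $g=m_\pm$, which are
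increasing limits of finite convex functions.

Taking $(i_0,i_1)=(0,K)$ gives $J_K(q)\le J_K(y^+)\le M_K$ and
$J_0(q)\le J_0(y^-)\le M_0$. For $0<k<K$, choose a convex combination $y$ of $y^+$ and $y^-$
with $Y_k=Q_k$. Apply \eqref{taut} to $m_+$ between $0$ and $k$, and to $m_-$ between $k$
and $K$. Since $J_k$ is convex,
\[
J_k(q)\le J_k(y)\le\max\big(J_k(y^+),J_k(y^-)\big)\le M_k .
\]
\done

\subsubsection{Completion of the proof of Proposition \ref{Plist}}

For item 1, apply Lemma~\ref{Llong} with the targets $(1-\beta)q_i+\beta V^\sharp$, where
$\beta>0$ is small. Their mean exceeds $V$, so the deadline is met for large $\Delta$. By
convexity, the cost is at most $\Delta(J_k(q)+O(\beta))+o(\Delta)$. Let $\beta$ tend to $0$
slowly enough.

For item 2, let $v\mapsto\lambda v+\mu$ be an affine minorant of $m_w$. Uniformly over
trajectories, covering a distance $d$ in one slot costs at least
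$\lambda d+\mu\Delta-o(\Delta)$. Indeed, a sequence of violations would produce a point of
$\mathcal A_w$ below the minorant. This inequality passes to expectations.

Extract a subsequence along which the expected average speed in slot $j$ converges to some
$V_j(\w)$, for all $j$ and $\w$. The function $m_w$ is the supremum of its affine minorants,
so
\[
\liminf C(\mathcal S_\Delta,\w)/\Delta\ge\sum_jm_{w_j}(V_j(\w)).
\]
The number $V_j(\w)$ depends only on $w_1,\dots,w_j$ and is at most $V^\ast(w_j)$. Moreover
$\sum_jV_j(\w)\ge KV$. Lower $V_K(\w)$ until equality holds, which does not increase the
right-hand side, and apply Lemma~\ref{Ltree}. Since $J_0(q)$ and $J_K(q)$ are finite, the
entries of $q$ are at most $V^\sharp$.

Applied to a single known sequence $\w\in W_k$, the same upper and lower estimates give
$C^\ast(\w)/\Delta\to J_k^\ast$. Item 3 now follows from items 1 and 2. Its minimum is
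attained by lower semicontinuity, because the lists with entries at most $V^\sharp$ form a
compact set. \done

\section{Application to the Vir'Volt 2 prototype}\label{S5}

On a flat track, the model of \cite[Section 5]{CM} is, in SI units,
\[
f_u(x,w)=-a(x-w)^2-c+u\varphi,\qquad a=6\cdot10^{-4},\quad c=0.03,\quad\varphi=0.2,
\]
with $\alpha=10$ and $h=161$. This value of $h$ is given in \cite{CM} above $5$ m/s, and we
use it at all speeds. The planned runs reported there, about $16.5$ km in $35$ to $38.5$
minutes, have $7.14\le V\le8$. We check the hypotheses of Section~\ref{S3} in this range.

Assumption~\ref{A1} holds for small $w$, with $V_\ast=0$, $V^\ast\approx16.8+w$ and
$\bar x=20$. Put $\kappa_0=ha/\varphi=0.483$. At $w=0$, the chord of $G$ through
$V^a=y-d$ and $V^b=y+d$ satisfies
\[
\lambda_0x+\mu_0-G=\kappa_0\big(d^2-(x-y)^2\big),\quad
\lambda_0=2\kappa_0y,\quad\mu_0=\kappa_0(50-y^2+d^2).
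\]
We have $\rho\ge4/\varphi=20$, so the first integral in Assumption~\ref{A2}.2 is at least
$12.88\,d^3$. For each $y\in[7.14,9]$, this integral therefore equals $\alpha$ for a unique
$d<0.92$, which depends continuously on $y$.

Since $\rho$ decreases on $(0,10]$, the average speed of this oscillation lies in
$[y-0.92,y]$. By continuity it equals $V$ for some $y\in[7.14,9]$. Finally $\mu_0<0$,
because $7.14^2-0.92^2>50$. Thus Assumption~\ref{A2} holds.

The functions $G$ and $\rho$ depend only on $x-w$. Hence $v(\lambda,w)=v(\lambda,0)+w$ and
$B=1$, so that the rule \eqref{rule} involves no parameter of the vehicle. By \eqref{curv},
\[
\kappa=\kappa_0\,
\frac{d\int_{V^a}^{V^b}\rho\dd x}{(V-V^a)^2\rho(V^a)+(V^b-V)^2\rho(V^b)} .
\]

\begin{remark}
The last fraction would be $1$ for a constant $\rho$. With $\kappa\approx\kappa_0$ and
$\varepsilon=0.5$ m/s, the leading term of the avoidable worst-case loss is about $80$ mW.
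The controller of \cite{CM} consumes about $10$ mW. This comparison is only indicative,
since we have not evaluated the constants in the remainders or the permitted range of
$\varepsilon$.
\end{remark}

\section{Conclusions}

For smooth nondegenerate dynamics, in a weak wind that is constant on many long slots, the
worst-case loss of the constant speed rule can be divided by three without forecast, and by
no more. Any gain at leading order requires a loss in some constant wind. This trade-off,
and the value of a forecast, are given by explicit formulas. With two weather conditions and
no forecast, a list read from both ends is minimax in the limit of long slots, even for
continuous dynamics and large changes.

The analysis does not cover winds that change during every oscillation, slopes that depend
on the position, or safety speed limits. We do not know an analogue of
Proposition~\ref{Plist} for three or more conditions.

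\end{document}
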